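\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Dh}{\widehat D_{N,T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defeq}{\coloneqq}

\title{Universal Bounds for the Kullback--Leibler Divergence\\ of Sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies how far the output of sequential Monte Carlo (SMC) moves from its proposal, and how accurately this shift can be measured. With $N$ particles and $T$ steps, the Kullback--Leibler (KL) divergence lies between $0$ and $T\log N$. We prove that the normalized weights along the ancestry of the output determine it, and even the intractable log-likelihood ratio of the output, up to $(1+o(1))\,T\log\log N$. The bound needs no mixing, boundedness or moment condition, and its leading constant is sharp. We then find the best accuracy of any estimator: for horizons between $\log N$ and a power of $\log N$, the minimax error with $(\log N)^{\alpha T}$ queries is $(\frac{1-\alpha}{2}+o(1))\,T\log\log N$ for every $\alpha\in(0,1]$. We obtain two-sided policy-divergence certificates for test-time alignment with process rewards, and a sharp universal bound on the looseness of the variational SMC objective. For beam search, no comparable certificate exists.
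\end{abstract}

\section{Introduction}

Sequential Monte Carlo approximates a distribution on paths by repeating self-normalized importance sampling and resampling \citep{delmoral2004}. A \emph{model} consists of proposal kernels $q_t(dx_t\mid x_{1:t-1})$ and measurable weights $w_t(x_{1:t})\in(0,\infty)$ for $t=1,\dots,T$. We write $q$ for the resulting proposal law on paths. The target is $p\propto q\prod_t w_t$ whenever this measure is finite.

The algorithm starts from $N\ge2$ independent particles $X_1^1,\dots,X_1^N\sim q_1$. At step $t$, the particles $X_t^i$ are prefixes of length $t$, with normalized weights
\[
\lambda_t^i\defeq \frac{w_t(X_t^i)}{S_t},\qquad S_t\defeq\sum_{j=1}^N w_t(X_t^j).
\]
For $t<T$, particle $i$ of the next generation chooses a parent $A_t^i$ and extends it by an independent draw from $q_{t+1}$. We assume that the parents are independent given the past and that particle $j$ has $N\lambda_t^j$ children in expectation. This covers stratified and residual resampling as well as \emph{multinomial} resampling, in which each $A_t^i\sim\operatorname{Cat}(\lambda_t)$. Finally, the algorithm draws $I_T\sim\operatorname{Cat}(\lambda_T)$ and returns $Y\defeq X_T^{I_T}$. Let $p_N$ be the law of $Y$.

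We are interested in the shift $\KL(p_N\|q)$. It is hard to evaluate because the density of $p_N$ is an integral over all discarded particles. Let $I_t\defeq A_t^{I_{t+1}}$ trace the ancestry of $Y$. We study the estimator and the error
\[
\Dh\defeq\sum_{t=1}^T\log\bigl(N\lambda_t^{I_t}\bigr),
\qquad
\Gamma\defeq\Dh-\log\frac{dp_N}{dq}(Y),
\]
so that $\E[\Gamma]=\E[\Dh]-\KL(p_N\|q)$. All logarithms are natural. The estimator is a free by-product of a run.

For $T=1$, averaging $\Dh$ over the selected index gives the entropy-based estimator of \citet{phan2026}. They show that its expectation is an upper bound on $\KL(p_N\|q)$, and they ask for similar control of other test-time scaling methods. The upper bound is also known for general $T$, in the language of variational inference \citep{naesseth2018}. What is missing is a converse. Since $\Dh\le T\log N$, we have $\E[\Gamma]\le T\log N$, but this says only that a divergence is nonnegative. The better bounds we know of assume that the model is regular and that $N$ is large enough for SMC to approximate its target well. We show that $\log N$ can be replaced by $\log\log N$ for every model.

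\paragraph{Main Results.}
Let $c_{\mathrm r}=1$ for multinomial resampling and $c_{\mathrm r}=e$ otherwise. Define $\kappa_N$, the unique root $\zeta_N>0$, and $\theta_N$ by
\[
\kappa_N\defeq c_{\mathrm r}\frac{N\log N}{N-1},\qquad
\zeta_N-\log(1+\zeta_N)=\log\kappa_N,\qquad
\theta_N\defeq\frac{\zeta_N}{1+\zeta_N}.
\]
Thus $\zeta_N=\log\log N+\log\log\log N+O(1)$ and $\theta_N\to1$ as $N\to\infty$.

\begin{theorem}[Universal Two-Sided Bound]\label{thm:main}
For every model, every $N\ge2$ and every $T\ge1$,
\begin{equation}\label{eq:mgf}
\E\bigl[e^{-\Gamma}\bigr]=1
\qquad\text{and}\qquad
\E\bigl[e^{\theta_N(\Gamma-T\zeta_N)}\bigr]\le1 .
\end{equation}
Consequently,
\[
\E[\Dh]-T\zeta_N\;\le\;\KL(p_N\|q)\;\le\;\E[\Dh],
\]
and, for $\delta\in(0,\frac12)$, a single run satisfies $-\log\frac1\delta\le\Gamma\le T\zeta_N+\theta_N^{-1}\log\frac1\delta$ with probability at least $1-2\delta$.
\end{theorem}

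The proof is given in Appendix~\ref{app:main}. The identity in \eqref{eq:mgf} is standard, and the inequality is our contribution. We compare $dp_N/dq$ with a function built from a branching process. The integral of this function can be computed exactly and is the same for all models.

For $T=1$ the gap is less than one nat (Proposition~\ref{prop:one}), so one might expect a gap of $O(T)$ in general. The next result rules this out.

\begin{theorem}[Sharpness]\label{thm:sharp}
Under multinomial resampling, as $N\to\infty$ and $T\to\infty$ at any relative rates,
\[
\sup_{\text{models}}\Bigl\{\E[\Dh]-\KL(p_N\|q)\Bigr\}=(1+o(1))\,T\log\log N .
\]
\end{theorem}

The proof, in Appendix~\ref{app:sharp}, also explains the rate. Particles affect one another through the total weight $S_t$. A family of particles that controls $S_t$ can set it to one of about $\log N$ orders of magnitude, and thereby decide which members of another family survive. It can write about $\log\log N$ nats per step into the output and then be discarded.

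We next ask whether some other estimator does better. A \emph{query} is a draw from a proposal kernel or an evaluation of a weight, at a prefix of the algorithm's choice. Let $\mathcal E(Q)$ be the infimum of all $\varepsilon$ such that some randomized algorithm with at most $Q$ queries returns, on every model, a number within $\varepsilon$ of $\KL(p_N\|q)$ with probability at least $2/3$.

\begin{theorem}[Optimal Accuracy for a Query Budget]\label{thm:query}
Consider multinomial resampling, with $N\to\infty$ and $T\ge\log N$.
\begin{enumerate}[label=(\alph*)]
\item If $2N^2T\le Q\le N^{O(1)}$, then $\mathcal E(Q)=(\frac12+o(1))\,T\log\log N$. This is attained by averaging $\Dh-T\zeta_N/2$ over $N$ runs.
\item If $T\le(\log N)^{O(1)}$, then for each fixed $\alpha\in(0,1]$,
\[
\mathcal E\bigl((\log N)^{\alpha T}\bigr)=\Bigl(\frac{1-\alpha}{2}+o(1)\Bigr)T\log\log N,
\]
and for each fixed $\alpha>1$ the left side tends to zero.
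\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:query}. In the worst case, therefore, no polynomial amount of extra sampling improves the leading term of what the ancestral weights already provide. The upper bound in (b) is attained by the nested estimator of \citet{cusumano2017}. We now turn to two applications, test-time alignment and variational inference.

\section{Divergence Guarantees for Test-Time Search}

\subsection{Test-Time Alignment with Process Rewards}

Fix a prompt, and let $q$ be a base policy that produces a response in $T$ pieces, such as tokens, reasoning steps or denoising steps. A process reward model gives each prefix a score $r_t(x_{1:t})$, with $r_0=0$. SMC with weights $w_t=e^{\beta(r_t-r_{t-1})}$ targets the Gibbs policy $p\propto q\,e^{\beta r_T}$ \citep{zhao2024,puri2025,singhal2025}. The case $T=1$ is Soft Best-of-$N$ \citep{verdun2025}.

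The deployed policy is $p_N$, and it can be far from $p$ when the intermediate scores are misleading. Its position on a reward--KL plot must therefore be estimated directly. An upper bound on the divergence shows that a KL budget is respected. Showing that one method shifts the policy more than another also requires a lower bound.

\subsection{KL Guarantees under Adaptive Resampling}

Implementations often resample only when a criterion such as the effective sample size (ESS) calls for it. We allow any rule that decides from the history of the run. Between resampling times, each particle is its own parent and its weights are multiplied together. Let $\sigma\subseteq\{1,\dots,T\}$ consist of the resampling times and the final time $T$. Put $\widehat D_\sigma\defeq\sum_{t\in\sigma}\log(N\lambda_t^{I_t})$, where $\lambda_t$ now normalizes the accumulated weights, and let $p_N$ be the output law of this algorithm.

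\begin{corollary}[KL Guarantees for Adaptive SMC]\label{cor:adaptive}
For every model and every such rule, with $R\defeq\E|\sigma|$,
\[
0\le\E[\widehat D_\sigma]-\KL(p_N\|q)\le R\Bigl(\zeta_N+\theta_N^{-1}\log\frac{eT}{R}\Bigr).
\]
\end{corollary}

The proof is given in Appendix~\ref{app:adaptive}. Three aspects of these bounds matter for alignment.

\paragraph{Arbitrary Reward Models.}
The bounds do not involve $\beta$, the range of the rewards, the accuracy of the intermediate scores, or the dimension of the output. They remain valid when SMC fails to approximate the Gibbs policy, and even when that policy does not exist.

\paragraph{Certificates for Single Responses.}
For a fixed resampling schedule, Theorem~\ref{thm:main} gives a confidence interval for the likelihood ratio of the response actually returned. No additional model call is needed.

\paragraph{Size of the Interval.}
The bound is additive. It identifies the divergence up to a factor $1+o(1)$ when the shift per step is much larger than $\log\log N$, and its lower end is uninformative when $\E[\Dh]\le T\zeta_N$. Under multinomial resampling, $\zeta_N\approx3.4$ at $N=1024$, compared with $\log N\approx6.9$. The gain is modest for small $N$.

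\subsection{Comparison with Soft Best-of-\texorpdfstring{$N$}{N} and Beam Search}

With one selection step, the gap is bounded by the expected inverse ESS.

\begin{proposition}[One Step]\label{prop:one}
If $T=1$, then $\E[\Gamma]\le\E\bigl[\sum_i(\lambda_1^i)^2\bigr]-\frac1N\le1-\frac1N$.
\end{proposition}

The proof is given in Appendix~\ref{app:one}. This bound cannot be summed over the steps of SMC. In the models behind Theorem~\ref{thm:sharp}, the expected sum of the inverse ESS values is $o(T)$, while the gap is of order $T\log\log N$.

Theorem~\ref{thm:main} also depends on selection being soft. Beam search with width $B$ and branching factor $b\ge2$ starts from $N=Bb$ independent candidates. At each step it keeps the $B$ with the highest scores and extends each of them $b$ times. It returns the best final candidate. The output is one of the $Bb^T$ leaves of the fully expanded tree, each of which has law $q$. Its divergence from $q$ therefore lies in $[0,\log B+T\log b]$.

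\begin{proposition}[Beam Search]\label{prop:beam}
Suppose that $T\to\infty$, $B/(bT)\to\infty$ and $\log B=o(T\log b)$. With $b^{o(T)}$ queries to the proposal and the scores, the minimax error for the KL divergence of beam search from $q$ is $(\frac12+o(1))\,T\log b$.
\end{proposition}

The proof is given in Appendix~\ref{app:beam}. This is the error obtained by reporting the midpoint of the trivial range. For example, take $b=N^{1/3}$ and $T=\lceil\log N\rceil$. With polynomially many queries, the optimal error per step is about $\frac16\log N$ for beam search and about $\frac12\log\log N$ for SMC.

\section{Variational Sequential Monte Carlo}

SMC is also used as a variational family. Its evidence lower bound (ELBO) involves the intractable density of $p_N$, so training maximizes a surrogate \citep{maddison2017,le2018,naesseth2018}. Theorem~\ref{thm:main} bounds the loss from this substitution.

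\paragraph{Setup.}
Assume $Z\defeq\E_q[\prod_tw_t]<\infty$, and let $\widehat Z\defeq\prod_t(S_t/N)$ be its usual estimator. The ELBO of the output law is $\mathcal L\defeq\log Z-\KL(p_N\|p)$, and the surrogate is $\widetilde{\mathcal L}\defeq\E[\log\widehat Z]$. Both take values in $[-\infty,\log Z]$. \citet[Theorem~1]{naesseth2018} prove that $\widetilde{\mathcal L}\le\mathcal L$.

\begin{corollary}[Tightness of the Surrogate ELBO]\label{cor:elbo}
For every such model,
\[
\widetilde{\mathcal L}\le\mathcal L\le\widetilde{\mathcal L}+T\zeta_N .
\]
Under multinomial resampling, the worst-case gap is $(1+o(1))\,T\log\log N$ as $N,T\to\infty$.
\end{corollary}

\begin{proof}
By definition, $e^{\Dh}=\prod_tw_t(Y_{1:t})/\widehat Z$. Hence
\[
\log Z-\log\frac{dp_N}{dp}(Y)=\log\widehat Z+\Gamma .
\]
The variable $\Gamma$ is integrable by \eqref{eq:mgf}, so $\mathcal L=\widetilde{\mathcal L}+\E[\Gamma]$. Now apply Theorems~\ref{thm:main} and~\ref{thm:sharp}. The models used for the latter have finite state spaces, so $Z$ and $\widetilde{\mathcal L}$ are finite for them.
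\end{proof}

In particular, a maximizer of the surrogate over any class of models is within $T\zeta_N$ of the best true ELBO in that class.

\section{Related Work}

The divergence of a selected sample from its proposal has been studied mainly for one step. \citet{beirami2024} and \citet{mroueh2024} treat Best-of-$N$, and \citet{aminian2025} treat Soft Best-of-$N$ with bounded rewards. Our starting point is \citet{phan2026}, who prove $\KL(p_N\|q)\le\E[\widehat D_{N,1}]<\KL(p\|q)+\log2$ without higher-moment assumptions and give a consistent nested estimator. Their second inequality compares the estimator with the target. Our bounds compare it with the law that is actually sampled, for any number of steps.

The representation of $p_N$ through conditional SMC goes back to \citet{andrieu2010}. Using it, \citet{cusumano2017}, \citet{hirt2019} and \citet{lew2022} express gaps such as $\E[\Gamma]$ as divergences between laws of auxiliary variables. To our knowledge, no nontrivial model-free bound on this gap was known. Other analyses control the distance between $p_N$ and $p$, or the fluctuations of $\widehat Z$, through properties of the model \citep{delmoral2004,berard2014,huggins2019}. For language models, \citet{golowich2026} and \citet{zhu2026} give guarantees in terms of coverage and the accuracy of the process reward. The lower bounds in those two papers concern sampling from $p$, whereas ours concern measuring the divergence of a sampler that is cheap to run.

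Our proofs borrow several known devices. Exponential and gamma auxiliary variables are a standard way to handle a random normalizer \citep{james2009,maddison2016}. The last step of the query lower bound is the moment-matching argument for entropy estimation \citep{valiant2011,wu2016}. The new ingredients are the comparison with a branching process and the construction that makes SMC copy a hidden message into its output.

\section{Conclusion}

The ancestral weights of SMC determine the log-likelihood ratio of its output to about $\log\log N$ nats per step on every model. This rate is optimal for the estimator itself and for all estimators that use polynomially many queries.

Several questions remain. We do not know the second-order term of the worst-case gap. Systematic resampling is not covered, because its parents are dependent. It would also be useful to have an observable bound that shrinks on benign models. Such a bound must use more than the sum of the inverse ESS values, and the genealogy of the particles is a natural candidate.

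\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\noindent Throughout, $K\defeq N-1$ and $\Lambda\defeq e^{\Dh}\in(0,N^T]$. The $\sigma$-field $\F_t$ records the run through generation $t$. Generation $0$ consists of one particle, the empty prefix, with $w_0=S_0=1$. For a function $\varphi$ of prefixes of length $t$, we write
\[
(q_t\varphi)(x_{1:t-1})\defeq\int\varphi(x_{1:t})\,q_t(dx_t\mid x_{1:t-1}).
\]

\section{A Branching Lemma}\label{app:branch}

For $\tau=(\tau_0,\dots,\tau_T)\in(0,\infty)^{T+1}$, define functions of prefixes by the backward recursion
\begin{equation}\label{eq:rec}
\psi_T\defeq0,\qquad f_t\defeq\exp\{-\tau_tw_t(1+K\psi_t)\},\qquad \psi_{t-1}\defeq1-q_tf_t .
\end{equation}
Then $0<f_t\le1$ and $0\le\psi_t\le1$, and $\psi_t$ depends on $\tau$ only through $\tau_{t+1},\dots,\tau_T$. Our comparison function is
\[
G(x_{1:T})\defeq N^T\int_{(0,\infty)^{T+1}}\prod_{t=0}^T(w_tf_t)(x_{1:t})\,d\tau .
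\]

\begin{lemma}[Branching Lemma]\label{lem:branch}
For every model, $\E_q[G]=\bigl(\frac{N\log N}{N-1}\bigr)^T$.
\end{lemma}

\begin{proof}
Fix $\tau$ and start a branching process from the empty prefix. An individual $x$ in generation $t<T$ has a Poisson number of children with mean $K\tau_tw_t(x)$, and each child extends $x$ by an independent draw from $q_{t+1}$. Let $V_t$ be the sum of $w_t$ over generation $t$. Then $V_t$ is finite, and it is positive exactly when generation $t$ is nonempty. The law of $(V_0,\dots,V_t)$ depends only on $\tau_0,\dots,\tau_{t-1}$.

By the Poisson generating function and backward induction, $f_t(x)$ is the expectation of $\exp(-\sum_{s\ge t}\tau_sV_s)$ for a process started from $x$ in generation $t$. In particular,
\[
f_0=\E_\tau\bigl[e^{-\sum_{s\le T}\tau_sV_s}\bigr].
\]
We differentiate this identity in $\tau_T$. Writing $\partial$ for that derivative, \eqref{eq:rec} gives
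\[
-\partial f_T=w_Tf_T,\qquad -\partial f_t=K\tau_tw_tf_t\;q_{t+1}(-\partial f_{t+1})\quad(t<T).
\]
Differentiation under the integrals is valid because $\tau_tw_tf_t\le1$ and $V_Te^{-\tau_TV_T}\le1/\tau_T$. We obtain
\begin{equation}\label{eq:spine}
K^T\,\E_q\Bigl[\prod_{t=0}^Tw_tf_t\Bigr]
=\frac{\E_\tau\bigl[V_Te^{-\sum_{s\le T}\tau_sV_s}\bigr]}{\tau_0\cdots\tau_{T-1}} .
\end{equation}

Now put $\Phi_t\defeq\E_\tau[\one\{V_t>0\}e^{-\sum_{s<t}\tau_sV_s}]$. This depends only on $\tau_0,\dots,\tau_{t-1}$, and $\Phi_0=1$. Integrating the numerator in \eqref{eq:spine} over $\tau_T$ gives $\Phi_T$. Given the process through generation $t$, the next generation is nonempty with probability $1-e^{-K\tau_tV_t}$. Tonelli's theorem and Frullani's integral therefore give
\[
\int_0^\infty\Phi_{t+1}\frac{d\tau_t}{\tau_t}
=\E_\tau\Bigl[e^{-\sum_{s<t}\tau_sV_s}\int_0^\infty\frac{e^{-uV_t}-e^{-NuV_t}}{u}\,du\Bigr]
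=\Phi_t\log N .
\]
Integrating successively over $\tau_{T-1},\dots,\tau_0$ shows that \eqref{eq:spine} has integral $(\log N)^T$. Multiplying by $(N/K)^T$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof Overview}

We first prove the identity in \eqref{eq:mgf}. We then show that $\log\Lambda$ is at most $\log G(Y)$ plus a correction, and we bound an exponential moment of that correction. Finally, Lemma~\ref{lem:branch} allows us to replace $G$ by $dp_N/dq$. We drop the subscript $N$ from $\kappa$, $\zeta$ and $\theta$.

\subsection{Change of Law}\label{app:change}

Let $\Lambda_t^i$ be the product of the factors $N\lambda_s$ over the ancestors of $X_t^i$ in generations $1\le s<t$. For $\varphi\ge0$, put $\gamma_t(\varphi)\defeq\frac1N\sum_i\varphi(X_t^i)/\Lambda_t^i$. Since particle $j$ has $N\lambda_t^j$ children in expectation,
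\[
\E[\gamma_{t+1}(\varphi)\mid\F_t]=\gamma_t(q_{t+1}\varphi).
\]
Also $\E[\varphi(Y)/\Lambda\mid\F_T]=\gamma_T(\varphi)$. It follows that
\begin{equation}\label{eq:change}
\E[\varphi(Y)/\Lambda]=\E_q[\varphi].
\end{equation}
Because $0<\Lambda\le N^T$, the laws $p_N$ and $q$ are equivalent, and $h\defeq dp_N/dq$ takes values in $(0,N^T]$. Taking $\varphi=h$ in \eqref{eq:change} gives $\E[e^{-\Gamma}]=1$.

\subsection{A Pathwise Comparison}

For $0\le t\le T$, let $\eta_t\defeq\sum_j\lambda_t^j\delta_{X_t^j}$ be the weighted population, and define
\[
z_t\defeq K\eta_t(\psi_t)\in[0,K],\qquad
F_t\defeq\prod_jf_t(X_t^j)=e^{-\tau_tS_t(1+z_t)} .
\]
We have $z_T=0$, and $z_t$ depends on $\tau$ only through $\tau_{t+1},\dots,\tau_T$. For every realization of the run,
\[
\rho(\tau)\defeq\prod_{t=0}^TS_t(1+z_t)F_t
\]
is therefore a probability density, as one sees by integrating over $\tau_0,\tau_1,\dots,\tau_T$ in that order.

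The prefix $Y_{1:t}$ is one of the particles in generation $t$, and $f_t\le1$. Hence $f_t(Y_{1:t})\ge F_t$. Since $N^T\prod_tw_t(Y_{1:t})=\Lambda\prod_tS_t$, we get
\[
G(Y)\ge\Lambda\int\prod_{t=0}^TS_tF_t\,d\tau=\Lambda\int\rho(\tau)\prod_{t=0}^{T-1}\frac1{1+z_t}\,d\tau .
\]
By Jensen's inequality,
\begin{equation}\label{eq:path}
\log\Lambda\le\log G(Y)+\int\rho(\tau)\sum_{t=0}^{T-1}\log(1+z_t)\,d\tau .
\end{equation}

\subsection{Bounding the Correction}

We claim that
\begin{equation}\label{eq:corr}
\E\int\rho(\tau)\prod_{t=0}^{T-1}\frac{e^{z_t}}{1+z_t}\,d\tau\le\kappa^T .
\end{equation}
Fix $\tau$, so that $f_t$ and $\psi_t$ are deterministic and $z_t$ is $\F_t$-measurable. Define
\[
u_T\defeq w_T,\qquad u_t\defeq w_t\,q_{t+1}(u_{t+1}f_{t+1}),\qquad
\Sigma_t\defeq F_t\sum_iu_t(X_t^i).
\]
Then $\Sigma_T=S_TF_T$ and $\Sigma_0=\E_q[\prod_{t=0}^Tw_tf_t]$.

Let $0\le t<T$, and let $\mu_i$ be the conditional law, given $\F_t$, of the prefix chosen as parent by child $i$. By assumption, $\sum_i\mu_i=N\eta_t$ and the children are conditionally independent. Thus
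\[
\E[\Sigma_{t+1}\mid\F_t]=\sum_{i=1}^N\mu_i\bigl(q_{t+1}(u_{t+1}f_{t+1})\bigr)\prod_{j\ne i}\bigl(1-\mu_j(\psi_t)\bigr).
\]
The product is at most $\exp\{\mu_i(\psi_t)-N\eta_t(\psi_t)\}$. Under multinomial resampling $\mu_i=\eta_t$, and this bound equals $e^{-z_t}$. In general it is at most $e^{1-z_t}$. In both cases,
\[
\E[\Sigma_{t+1}\mid\F_t]\le c_{\mathrm r}Ne^{-z_t}\,\eta_t\bigl(q_{t+1}(u_{t+1}f_{t+1})\bigr)
=\frac{c_{\mathrm r}N\,\Sigma_t}{S_te^{z_t}F_t}.
\]
Applying this for $t=T-1,\dots,0$ yields
\[
\E\Bigl[\rho(\tau)\prod_{t<T}\frac{e^{z_t}}{1+z_t}\Bigr]
=\E\Bigl[\Sigma_T\prod_{t<T}S_te^{z_t}F_t\Bigr]\le(c_{\mathrm r}N)^T\Sigma_0 .
\]
The right side integrates over $\tau$ to $c_{\mathrm r}^T\E_q[G]$, which equals $\kappa^T$ by Lemma~\ref{lem:branch}. This proves \eqref{eq:corr}.

\subsection{Combining the Bounds}

Define
\[
\xi_1\defeq\log\frac{G(Y)}{\kappa^Th(Y)},\qquad
\xi_2\defeq\int\rho(\tau)\sum_{t<T}\bigl(z_t-\log(1+z_t)-\log\kappa\bigr)\,d\tau .
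\]
Lemma~\ref{lem:branch} gives $\E[e^{\xi_1}]=\kappa^{-T}\E_q[G]\le1$. Jensen's inequality and \eqref{eq:corr} give $\E[e^{\xi_2}]\le1$.

By concavity, $\log(1+z)\le\log(1+\zeta)+(z-\zeta)/(1+\zeta)$. Using $\log\kappa=\zeta-\log(1+\zeta)$, this rearranges to
\[
\log(1+z)\le\log(1+\zeta)+\zeta^{-1}\bigl(z-\log(1+z)-\log\kappa\bigr).
\]
Substituting into \eqref{eq:path} gives
\begin{equation}\label{eq:final}
\Gamma\le\xi_1+T\log\kappa+T\log(1+\zeta)+\xi_2/\zeta=T\zeta+\xi_1+\xi_2/\zeta .
\end{equation}
Since $\theta/\zeta=1-\theta$, convexity of the exponential implies
\[
\E\bigl[e^{\theta(\Gamma-T\zeta)}\bigr]\le\theta\,\E[e^{\xi_1}]+(1-\theta)\,\E[e^{\xi_2}]\le1 .
\]
This proves \eqref{eq:mgf}. The bounds in expectation follow from Jensen's inequality, and the bounds for a single run follow from Markov's inequality. \qed

\section{A Transmission Lemma}\label{app:transmit}

In this section resampling is multinomial, $N,T\to\infty$, and $T\le(\log N)^{O(1)}$. Set
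\begin{gather*}
t_0\defeq\lceil\sqrt T\rceil,\qquad \ell\defeq T-t_0-1,\qquad \epsilon\defeq t_0^{-1/2},\\
L\defeq\Bigl\lfloor\frac{\log N}{(\log\log N)^2}\Bigr\rfloor,\qquad m\defeq LT^6,\qquad \omega\defeq mLT^2,\qquad n\defeq L^\ell .
\end{gather*}
Since $\log\omega=O(\log\log N)$, we have
\begin{equation}\label{eq:scales}
mL\omega^L=N^{o(1)},\qquad \log n=(1-o(1))\,T\log\log N .
\end{equation}
A \emph{code} is a map $C:[n^2]\to[L]^\ell$ from \emph{keys} to \emph{messages}, where $[k]\defeq\{1,\dots,k\}$. Let $P_C$ be the law of $C(s)$ for a uniform key $s$.

\paragraph{Proposal.}
A prefix is a \emph{sender} if it contains a key, and a \emph{receiver} otherwise. At each step $t\le t_0$, a receiver appends a uniform key with probability $\epsilon/N$. At step $t_0+k$, for $1\le k\le\ell$, a receiver appends a uniform symbol $y_k\in[L]$. In every other case a blank is appended. We identify a complete receiver path with its message $y_{1:\ell}$.

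\paragraph{Weights.}
For $t\le t_0$, the weight is $(N-1)(N-m)/m$ if the last symbol is a key, and $1$ otherwise. For a sender with key $s$, write $c=C(s)$, and set $y_0=c_0=0$. The remaining weights are
\[
\begin{array}{l|cc}
 & \text{receiver} & \text{sender}\\ \hline
t=t_0+k,\ 1\le k\le\ell & L\,N^{2y_{k-1}}\omega^{-y_k} & N^{2c_{k-1}}\omega^{-c_k}\\
t=T & N^{2y_\ell} & 1
\end{array}
\]
The factor involving $\omega$ removes receivers with $y_k>c_k$. One step later, the factor involving $N$ removes those with $y_k<c_k$.

\begin{lemma}[Transmission Lemma]\label{lem:transmit}
Let $s$ be the first key drawn, in order of step and then particle index, or an independent uniform key if none is drawn. Then $s$ is uniform. With probability $1-o(1)$, uniformly in $C$, the output is the receiver with message $C(s)$, and $\Lambda\ge n/4$.
\end{lemma}

\begin{proof}
Uniformity is immediate, because the value of the first key is independent of when and where it is drawn.

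\emph{Recruiting one sender.}
The probability that no key is drawn is at most $e^{-\epsilon t_0}=o(1)$. The probability that a second key is drawn in the same step as the first is at most $\epsilon$. Outside these events, the receivers have total normalized weight $m/N$ at that step.

Consider the process in which all later keys are suppressed. From that step through step $t_0$, the number of receivers chosen as parents is a martingale with mean $m$. Each of its binomial steps adds at most $m$ to the variance. The true process agrees with this one unless a further key is drawn, which has probability at most $t_0m\epsilon/N=o(1)$. By Chebyshev's inequality, with probability $1-o(1)$, all senders in generation $t_0+1$ have key $s$ and the number of receivers is within $m/4$ of $m$.

\emph{Sending the message.}
Write $c=C(s)$. For $0\le k\le\ell$, say that stage $k$ is \emph{good} if generation $t_0+k+1$ has the following properties.
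\begin{enumerate}[label=(\roman*)]
\item All senders have key $s$, and there are at most $\sqrt N$ receivers.
\item Every receiver has $y_j=c_j$ for $j<k$, and $y_k\le c_k$.
\item The number $U_k$ of receivers with $y_{0:k}=c_{0:k}$ satisfies $|U_k-m|\le\frac m4(1+\frac kT)$.
\end{enumerate}
These properties are decided once the parents have been chosen, before the next symbol is drawn. We have just shown that stage $0$ is good with probability $1-o(1)$.

Suppose stage $k-1$ is good, and divide the weights at step $t_0+k$ by the common weight of the senders. A receiver with $y_{k-1}=c_{k-1}$ then has weight $L\omega^{c_k-y_k}$. Every other receiver has weight at most $L\omega^LN^{-2}$. By \eqref{eq:scales}, the receivers have total weight at most $N^{1/4}$ for large $N$. Hence a particle of weight $v$ has $gv$ children in expectation, where $g$ is $N$ divided by the total weight and $|g-1|\le2/\sqrt N$. We check the three properties at stage $k$.

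By Markov's inequality, (i) fails with probability at most $2N^{-1/4}$. Property (ii) fails only if a receiver with $y_{k-1}<c_{k-1}$ or $y_k>c_k$ has a child. This has probability at most
\[
2\bigl(L\omega^LN^{-3/2}+2mL/\omega\bigr)=O(T^{-2}).
\]
For (iii), the number $J$ of receivers with $y_{0:k}=c_{0:k}$ before resampling is $\operatorname{Bin}(U_{k-1},1/L)$. Given the weights, $U_k\sim\operatorname{Bin}(N,gLJ/N)$. Conditionally on stage $k-1$,
\[
\E|U_k-U_{k-1}|\le\E\sqrt{gLJ}+\frac{2}{\sqrt N}\,\E[LJ]+\sqrt{LU_{k-1}}=O(\sqrt{mL}).
\]
So $|U_k-U_{k-1}|>m/(4T)$ has probability $O(T\sqrt{L/m})=O(T^{-2})$. A union bound shows that all stages are good with probability $1-o(1)$.

\emph{Selecting the output.}
If stage $\ell$ is good, between $m/2$ and $3m/2$ final particles are receivers with message $c$. Every other particle is lighter by a factor of at least $N^2$. One of these receivers is therefore returned with probability at least $1-1/N$.

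Along its ancestry, $N\lambda_t$ equals $m/(N-1)$ at the step where the key was drawn, and $1$ at the other steps $t\le t_0$. It is at least $L(1-2/\sqrt N)$ at each of the next $\ell$ steps, and at least $N/(2m)$ at the last. The product is at least $n/4$ for large $N$.
\end{proof}

On the event constructed in this proof, the weight bounds also give $\sum_i(\lambda_t^i)^2=O(1/N)$ at all but two steps. Hence $\E\sum_{t,i}(\lambda_t^i)^2=o(T)$, as stated after Proposition~\ref{prop:one}.

\paragraph{Longer Horizons.}
For an arbitrary $T\ge\log N$, we concatenate $k=\lfloor T/\lceil\log N\rceil\rfloor$ copies of this model, each of length $\lfloor T/k\rfloor\in[\log N,2\lceil\log N\rceil]$ and each with the same code. The remaining $o(T)$ steps append blanks and have weight $1$. Proposals and weights in a block depend only on the symbols of that block.

At a block boundary, the parents are independent draws from the normalized weights, and the later blocks evolve independently of these draws and of the past. The ancestor of the output at the boundary is thus itself a draw from the normalized weights, independently of the later blocks. It follows that the blocks of $Y$, together with their factors of $\Lambda$, are independent copies of the one-block pair. In particular, $\KL(p_N\|q)$ and $\E[\Gamma]$ are $k$ times their one-block values.

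\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

The upper bound is Theorem~\ref{thm:main}. For the lower bound, concatenation reduces the problem to one block. Choose a code for which $P_C$ is uniform. The proposal gives total mass $(1-\epsilon/N)^{t_0}=1-o(1)$ to the receiver paths and is uniform on them. Lemma~\ref{lem:transmit} therefore gives $\TV(p_N,q)=o(1)$.

The set $\{h>2\}$ has $q$-mass at most half its $p_N$-mass, so $p_N(h>2)\le2\,\TV(p_N,q)=o(1)$. Thus $\Gamma=\log\Lambda-\log h(Y)\ge\log(n/8)$ with probability $1-o(1)$. The negative part of $\Gamma$ has expectation at most $\E[e^{-\Gamma}]=1$. By \eqref{eq:scales},
\[
\E[\Gamma]\ge(1-o(1))\log n=(1-o(1))\,T\log\log N .\tag*{\qed}
\]

\section{Proof of Theorem~\ref{thm:query}}\label{app:query}

\subsection{Upper Bound}

Given a path $x$, \emph{conditional SMC} pins particle $1$ to $x_{1:t}$ at every step and generates the other $N-1$ particles as usual. Let $\nu_x$ be the law of $\prod_tN\lambda_t^1$ in such a run. The extended-space identity of \citet{andrieu2010} states that
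\begin{equation}\label{eq:csmc}
\Pr(Y\in dx,\ \Lambda\in dv)=q(dx)\,v\,\nu_x(dv).
\end{equation}
Indeed, for fixed ancestral indices $i_{1:T}$, the law of a run factors into $q(dx)$, the factor $\prod_t\lambda_t^{i_t}$, and the conditional SMC law of the other particles. The $N^T$ choices of indices contribute equally. In particular, $\nu_x$ has mean $h(x)$.

Following \citet{cusumano2017}, let $\Lambda_1=\Lambda$, draw $\Lambda_2,\dots,\Lambda_M$ independently from $\nu_Y$, and let $\overline\Lambda$ be the average of all $M$ values. We claim that
\begin{equation}\label{eq:nested}
0\le\E[\log\overline\Lambda]-\KL(p_N\|q)\le\Delta_M\defeq\frac1\theta\log\Bigl(1+\bigl(e^{T\zeta}/M\bigr)^\theta\Bigr).
\end{equation}
By \eqref{eq:csmc}, $\E[h(Y)/\overline\Lambda\mid Y]$ equals the mean of $\Lambda_1/\overline\Lambda$ under $\nu_Y^{\otimes M}$, which is $1$ by symmetry. Jensen's inequality gives the left inequality. For the right one, note that $\E[\overline\Lambda\mid Y,\Lambda_1]\le h(Y)(1+e^\Gamma/M)$. Since $(1+y)^\theta\le1+y^\theta$, Jensen's inequality and \eqref{eq:mgf} give
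\[
\E\log\frac{\overline\Lambda}{h(Y)}\le\E\log\Bigl(1+\frac{e^\Gamma}{M}\Bigr)
\le\frac1\theta\log\Bigl(1+\frac{\E[e^{\theta\Gamma}]}{M^\theta}\Bigr)\le\Delta_M .
\]

We have $\overline\Lambda\le N^T$ and $\E[1/\overline\Lambda]=\E[1/h(Y)]=1$, so $\E[\log^2\overline\Lambda]\le T^2\log^2N+2$. Average $N$ independent copies of $\log\overline\Lambda-\Delta_M/2$. This uses at most $2MN^2T$ queries. By Chebyshev's inequality, with probability at least $2/3$ the error is at most
\[
\Delta_M/2+O\bigl(T\log N/\sqrt N\bigr).
\]
For (a), take $M=1$. In this case Theorem~\ref{thm:main} allows $T\zeta$ in place of $\Delta_1$.

For (b), take $M=\lfloor Q/(2N^2T)\rfloor$ with $Q=(\log N)^{\alpha T}$. Since $T\ge\log N$, we have $\log M=(\alpha-o(1))\,T\log\log N$. If $\alpha\le1$, use $\Delta_M\le(T\zeta-\log M)_++\theta^{-1}\log2$. If $\alpha>1$, then $e^{T\zeta}/M\to0$ and both error terms vanish.

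\subsection{Lower Bound}

The following lemma is a form of the moment-matching lower bound for entropy estimation \citep{valiant2011,wu2016}. We include a proof.

\begin{lemma}\label{lem:reduce}
Let $n\to\infty$. Consider instances indexed by codes $C:[n^2]\to[n]$, with output laws $\pi_C\ll q$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item $q$ does not depend on $C$, and every path in its support has probability at least $n^{-O(1)}$;
\item each query can be answered by reading at most one value of $C$;
\item $[n]$ is identified with a set $E$ of equiprobable paths, with $q(E)=n^{-o(1)}$ and $\sup_C\TV(\pi_C,P_C)\to0$.
\end{enumerate}
Then, for fixed $\alpha\in[0,1)$, the minimax error for $\KL(\pi_C\|q)$ with $n^{\alpha+o(1)}$ queries is at least $(\frac{1-\alpha}2-o(1))\log n$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,\frac{1-\alpha}3)$ and an integer $d\ge2/\delta$. We may allow $Q=\lceil n^{\alpha+\delta}\rceil$ queries.

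\emph{Two priors.}
For $0\le j<d$, put
\[
x_j\defeq n^{1-\alpha-3\delta+\delta j/d},\qquad a_j\defeq\prod_{i\ne j}\frac{x_i-1}{x_i-x_j}.
\]
Lagrange interpolation gives $\sum_ja_jx_j^k=1$ for $0\le k<d$. The factors with $i>j$ tend to $1$, and those with $i<j$ tend to $0$. Hence $a_0\to1$, $a_j\to0$ for $j\ge1$, and $\bar a\defeq\sum_ja_j^+=1+\sum_ja_j^-\to1$.

Define two laws for a variable $W$. The first puts mass $1/\bar a$ at $1$ and mass $a_j^-/(\bar ax_j)$ at each $x_j$. The second puts mass $a_j^+/(\bar ax_j)$ at each $x_j$. Both put their remaining mass at $0$. They have mean $1$ and the same moments up to order $d$.

Under either law, draw $W_1,\dots,W_n$ independently. Since $W\le n^{1-\alpha-2\delta}$, Chebyshev's inequality gives $\frac1n\sum_iW_i\to1$ in probability. Let $P(i)\propto W_i$, with $P$ arbitrary if all $W_i$ vanish. Draw the $n^2$ values of $C$ independently from $P$. Then $\E\,\TV(P_C,P)\le n^{-1/2}$.

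\emph{The divergences differ.}
The following statements hold with probability $1-o(1)$. Under the first prior, a fraction $1-o(1)$ of the $W_i$ equal $1$. So $\pi_C$ is within $o(1)$ of $q(\cdot\mid E)$ in total variation. As in Appendix~\ref{app:sharp}, the set $\{d\pi_C/dq>2/q(E)\}$ then has $\pi_C$-mass $o(1)$. By (i),
\[
\KL(\pi_C\|q)\le\log\frac2{q(E)}+o(1)\cdot O(\log n)=o(\log n).
\]
Under the second prior, $P_C$ is supported on at most $2n/x_0$ messages. These have $\pi_C$-mass $1-o(1)$ and $q$-mass at most $2/x_0$. By data processing,
\[
\KL(\pi_C\|q)\ge(1-o(1))\log\frac{x_0}2-\log2=(1-\alpha-3\delta-o(1))\log n .
\]

\emph{The priors cannot be distinguished.}
Each new key that is read yields an independent sample from $P$. It therefore suffices to compare $Q$ such samples under the two priors. Given the $W_i$, take independent Poisson counts with means $\Theta_i\defeq2QW_i/n\le4n^{-\delta}$. Their total is at least $Q$ with probability $1-o(1)$, and listing the counted messages in random order produces independent samples from $P$.

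Unconditionally, the $n$ counts are independent, and each equals $k$ with probability
\[
\sum_{j\ge0}\frac{(-1)^j\,\E[\Theta_1^{k+j}]}{k!\,j!}.
\]
The terms with $k+j\le d$ agree under the two priors. The two laws of the count vector thus have total variation distance at most
\[
n\sum_{j>d}\frac{2^j(4n^{-\delta})^j}{j!}=O(1/n).
\]
An estimator with error below half the separation above would identify the prior with probability at least $2/3-o(1)$ in both cases, which is impossible. Letting $\delta\downarrow0$ completes the proof.
\end{proof}

We apply the lemma to one block from Appendix~\ref{app:transmit}, of length at least $\log N$. Then $\log N=o(\log n)$, and every path has probability at least $\epsilon/(2Nn^2)$, which gives (i). A weight depends on $C$ only through the key in its prefix, which gives (ii). Lemma~\ref{lem:transmit} gives (iii), with $E$ the set of receiver paths.

For (b), use a single block, for which $(\log N)^{\alpha T}=n^{\alpha+o(1)}$. No lower bound is needed when $\alpha\ge1$. For (a), use the concatenated model. Its divergence is the number of blocks times the one-block divergence, and $N^{O(1)}=n^{o(1)}$, so the lemma applies with $\alpha=0$. In both cases the claim follows from \eqref{eq:scales}. \qed

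\section{Proof of Corollary~\ref{cor:adaptive}}\label{app:adaptive}

Let $\Lambda=e^{\widehat D_\sigma}$, and let $h$ and $\Gamma$ refer to the adaptive algorithm. In Appendix~\ref{app:change}, include factors in $\Lambda_t^i$ only at resampling times. The recursion for $\gamma_t$ then holds whether or not resampling occurs at step $t$. Hence \eqref{eq:change} still holds, and $\E[\Gamma]\ge0$.

Fix a schedule $s$. After merging the steps between its resampling times, the algorithm that always uses $s$ is an ordinary SMC algorithm with $|s|$ steps. Drive it with the same random numbers as the adaptive algorithm, so that the two runs agree on $\{\sigma=s\}$. Define $G$ and $\xi_2$ from the fixed-schedule algorithm. Define $\xi_1=\log\{G(Y)/(\kappa^{|s|}h(Y))\}$ using the output and density of the adaptive one. As before, $\E[e^{\xi_1}]\le1$ and $\E[e^{\xi_2}]\le1$. On $\{\sigma=s\}$, inequality \eqref{eq:final} holds with $|s|$ in place of $T$. Therefore
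\[
\E\bigl[\one\{\sigma=s\}\,e^{\theta(\Gamma-|s|\zeta)}\bigr]\le1 .
\]
By Jensen's inequality, $\E[\Gamma\mid\sigma=s]\le|s|\zeta-\theta^{-1}\log\Pr(\sigma=s)$. Averaging over $s$ gives $\E[\Gamma]\le R\zeta+\theta^{-1}H(\sigma)$, where $H$ denotes entropy. Finally, subadditivity and concavity of the binary entropy $H_2$ give $H(\sigma)\le TH_2(R/T)\le R\log(eT/R)$. \qed

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}

We omit the time index. The pair $(I,X^{1:N})$ has density $N\lambda^I$ with respect to the product of the uniform law and $q^{\otimes N}$. By symmetry, $(I,Y)$ has density $h(Y)$. Given $(I,Y)$, the discarded particles therefore have density $e^\Gamma$ with respect to $q^{\otimes(N-1)}$, and $\E[\Gamma]$ is their expected conditional divergence from this law.

Realize the selection as a race between independent exponential clocks with rates $w(X^i)$. Let $\tau$ be the winning time, and put $\phi(u)\defeq\E_q[e^{-uw}]$. Given $(I,Y,\tau)$, the discarded particles are independent with density $e^{-\tau w}/\phi(\tau)$ relative to $q$. By convexity of the divergence,
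\[
\E[\Gamma]\le\E\bigl[-\tau S(1-\lambda^I)-(N-1)\log\phi(\tau)\bigr].
\]
Here $\tau S$ is a standard exponential variable independent of $(I,X^{1:N})$. Also $\phi^N$ is the continuous survival function of $\tau$, so $\phi(\tau)^N$ is uniform on $(0,1)$. The right side equals $\E[\lambda^I]-1+\frac{N-1}N=\E[\sum_i(\lambda^i)^2]-\frac1N$. \qed

\section{Proof of Proposition~\ref{prop:beam}}\label{app:beam}

Reporting $\frac12(\log B+T\log b)$ gives the upper bound. For the lower bound we apply Lemma~\ref{lem:reduce}. Put
\[
m\defeq\frac B{4b},\qquad t_0\defeq\lceil\log_bB\rceil+1=o(T),\qquad n\defeq b^{T-t_0-1}.
\]

\paragraph{Construction.}
At step $1$, a candidate is a receiver with probability $m/N$. Otherwise it is a sender with a uniform key $s\in[n^2]$ and an independent rank $u$, uniform on $N^3$ points of $(0,1)$. At steps $2,\dots,T-1$, a receiver appends a uniform $y_t\in[b]$. All other symbols are blanks. Set $y_0=y_1=c_0=c_1=0$ and $c_2=\dots=c_{t_0}=1$, and let $c_{t_0+1:T-1}=C(s)$.

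For $t<T$, a receiver has score $2by_{t-1}-y_t$ and a sender has score $2bc_{t-1}-c_t-u$. At step $T$, a receiver has score $y_{T-1}$ and a sender has score $0$.

\paragraph{Behavior of the Beam.}
Suppose that at some step $t<T$ all senders share $(c_{t-1},c_t)$ and all receivers have $y_{t-1}\le c_{t-1}$. A receiver then outranks every sender if $y_{t-1}=c_{t-1}$ and $y_t\le c_t$, and is outranked by every sender otherwise. If there are at most $B/2$ receivers of the first kind and at least $B$ senders, the beam consists of exactly those receivers and the best senders. The next step again has at least $bB/2\ge B$ senders.

While this continues, the number $U_t$ of receivers with $y_{1:t}=c_{1:t}$ follows the chain
\[
U_1\sim\operatorname{Bin}(N,m/N),\qquad U_t\sim\operatorname{Bin}(bU_{t-1},1/b).
\]
This is a martingale with mean $m$ and variance at most $Tm$. By Kolmogorov's inequality it stays in $(0,2m)$ with probability at least $1-T/m=1-o(1)$. On that event, at most $2mb=B/2$ receivers outrank the senders at each step.

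The senders share $(c_{t-1},c_t)$ for $t\le t_0$ by construction. With probability at least $1-1/N$, their initial ranks are distinct. The family with the smallest rank then grows by a factor $b$ per step until it holds all sender positions. This happens by step $t_0$, since $b^{t_0-1}\ge B$. From then on all senders share one key $s$, which is uniform. By induction, the output is the receiver with message $C(s)$ with probability $1-o(1)$.

\paragraph{Applying the Lemma.}
Let $E$ be the set of receiver paths with $y_2=\dots=y_{t_0}=1$. Then $q(E)=b^{-(t_0+1)}/4=n^{-o(1)}$. Since $\log N=o(\log n)$, every path has probability at least $n^{-O(1)}$. Each score reads at most one value of $C$. Lemma~\ref{lem:reduce} with $\alpha=0$ gives an error of at least $(\frac12-o(1))\log n=(\frac12-o(1))\,T\log b$. \qed

\end{document}
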